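\documentclass[final]{siamltex}

\usepackage[top=1.2in, bottom=1.2in, left=1in, right=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A short convergence proof of the multi-level ADMM algorithm for elliptic PDE-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, Song, Chen and Yu introduced a multi-level alternating direction method of multipliers (mADMM) for elliptic optimal control problems with box constraints. It performs one inexact ADMM step on each of a sequence of gradually refined grids. We give a short proof of their main theorem, namely strong convergence of the iterates and the iteration complexity $o(1/k)$, for every step length below the golden ratio. A scalar sum-of-squares identity shows that each exact step is a strict contraction, uniformly in the grid. The variationally discretized solution is a fixed point of this step up to $O(h^{1/2})$. Both assertions then follow from one scalar recursion. The proof uses no convergence theorem for ADMM, no elliptic regularity and no finite element convergence rate.
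\end{abstract}

\begin{keywords}
PDE-constrained optimization, ADMM, multi-level, contraction, iteration complexity
\end{keywords}

\begin{AMS}
49M25, 65K10, 65N12, 90C25
\end{AMS}

\section{Introduction}
\label{intro}
This paper is concerned with the control-constrained elliptic problem
\begin{equation}\label{P}
\begin{aligned}
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \ &\frac12\|y-y_d\|^2+\frac{\alpha}{2}\|u\|^2\\
{\rm s.t.}\qquad\quad &Ly=u+y_r\ \ {\rm in}\ \Omega,\\
&u\in U_{ad}:=\{v\in L^2(\Omega)\mid a\le v\le b\ \text{a.e.}\}.
\end{aligned}\tag{P}
\end{equation}
Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex domain whose boundary is polygonal or of class $C^{1,1}$. The data are $y_d,y_r\in L^2(\Omega)$, $\alpha>0$ and real numbers $a<b$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and use $\|\cdot\|$ also for the induced product and operator norms. The operator $L$ is given by the form
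\[
A(v,w):=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}v_{x_i}w_{x_j}+c_0vw\Big)dx,
\]
where $a_{ij},c_0\in L^\infty(\Omega)$, $c_0\ge0$, and the matrix $(a_{ij})$ is symmetric with eigenvalues at least $\theta>0$.

Let $S:L^2(\Omega)\to H_0^1(\Omega)$ be the solution operator of $L$, and let $\delta_K$ be the indicator function of a set $K$. Eliminating the state and duplicating the control turns (\ref{P}) into
\begin{equation}\label{RP}
\min_{u,z}\ \hat J(u)+\delta_{U_{ad}}(z)\quad{\rm s.t.}\quad u=z,
\qquad \hat J(u):=\frac12\|S(u+y_r)-y_d\|^2+\frac\alpha2\|u\|^2.\tag{RP}
\end{equation}
The KKT point consists of the unique optimal control $u^*$ and
\[
z^*=u^*,\qquad y^*=S(u^*+y_r),\qquad p^*=S(y_d-y^*),\qquad \lambda^*=p^*-\alpha u^*=-\nabla\hat J(u^*).
\]

The alternating direction method of multipliers (ADMM) goes back to \cite{GM76,GM75}, and its classical theory allows multiplier step lengths $0<\tau<(1+\sqrt5)/2$ \cite{FG}. Chen, Song, Chen and Yu \cite{CSCY} apply it to (\ref{RP}), solve the $u$-subproblem inexactly, and refine the grid after each iteration. Their main result \cite[Theorem 3.8]{CSCY} concerns summable mesh sizes and tolerances. It asserts that the iterates converge strongly to the KKT point and that the smallest of the first $k$ squared KKT residuals is $o(1/k)$. For convergence, they compare the algorithm with three auxiliary ADMM sequences and invoke a theorem on inexact ADMM in function space (see \cite{SYWZ}). For the complexity, they give a separate argument based on two energy inequalities. We know of no other proof.

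Our argument draws on three existing ideas. First, for $\tau=1$, ADMM converges linearly when one block is smooth and strongly convex \cite{GB,LM}. For a quadratic first block in finite dimensions, Tao \cite{Tao} recently proved convergence for all $\tau\in(0,2)$. That proof diagonalizes the linear part of the iteration and uses monotonicity of the second block only after summing over the eigenspaces. We use the same separation, with an explicit one-step identity in place of the finite-horizon estimate of \cite{Tao}. Second, in time-varying optimization it is standard to bound the distance to a moving solution by a contraction term and a drift term \cite{CL,Sim}. Third, our moving solution is Hinze's variational discretization \cite{Hinze}.

The contribution of this paper is a proof in which both assertions come from a single recursion
\[
e_{k+1}\le(q+o(1))\,e_k+C\epsilon_k,\qquad q<1,\qquad \sum_k\epsilon_k^2<\infty.
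\]
Since $q<1$, the perturbations need only be square summable. A crude consistency error of order $h_k^{1/2}$ is therefore enough, and no auxiliary ADMM sequence is needed.

Two points in \cite{CSCY} have to be made precise for the theorem to hold. Data that are merely in $L^2(\Omega)$ have no nodal values, so they are projected, as in the matrix form of the algorithm in \cite[Section 2.2]{CSCY}. Also, the gradual refinement of the grid is not formally defined there. We cover all nested grids, the usual boundary-fitted refinements of curved domains, and any other grids on which the approximation estimates used in \cite{CSCY} are valid.

Section \ref{sec:2} describes the algorithm and the grids. Section \ref{sec:3} proves two lemmas and the theorem. Section \ref{sec:4} shows that the theorem fails if successive grids are unrelated, and section \ref{sec:5} concludes.

\section{The multi-level ADMM algorithm}
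\label{sec:2}
In this section we recall the algorithm and record what refinement provides. The letter $C$ denotes constants that depend only on the problem, the parameters, the tolerances and the discretization, including the sequence $\{\eta_k\}$ in (\ref{G}) below. They never depend on $k$.

\subsection{The mADMM algorithm}
Iteration $k\ge1$ uses a conforming simplicial triangulation $\mathcal T_k$ with largest element diameter $h_k$. Let $\Omega_k$ be the interior of the union of its elements. The following hypotheses of \cite{CSCY} are in force throughout.

\begin{assumption}\label{ass}
The mesh sizes satisfy $\sum_kh_k<\infty$. There is $c>0$ such that each $T\in\mathcal T_k$ contains a ball of diameter $h_k/c$. The set $\Omega_k\subseteq\Omega$ is convex, its boundary nodes lie on $\partial\Omega$, and $|\Omega\setminus\Omega_k|\le ch_k^2$.
\end{assumption}

Let $U_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$ that vanish outside $\Omega_k$. With $\phi_i$ the basis function of the interior node $x_i$, put
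\[
I_kv:=\sum_iv(x_i)\phi_i,\qquad U_{ad,k}:=\Big\{\sum_iz_i\phi_i\ \Big|\ a\le z_i\le b\Big\}.
\]
If $a\le0\le b$, then $U_{ad,k}=U_k\cap U_{ad}$; we do not need this sign condition. Let $P_k$ be the $L^2$-projection onto the closed convex set $U_{ad,k}$.

Define $S_kf\in U_k$ by $A(S_kf,v)=\langle f,v\rangle$ for all $v\in U_k$. On $L^2(\Omega)$, the operator $S_k$ is self-adjoint, nonnegative and of finite rank. Coercivity, C\'ea's lemma and the density of $C_c^\infty(\Omega)$ give the basic facts (see \cite{Ciarlet})
\begin{equation}\label{cea}
\|S_kf\|_{H_0^1(\Omega)}\le C\|f\|,\qquad\qquad f_k\to f\ \text{in }L^2(\Omega)\ \Longrightarrow\ S_kf_k\to Sf\ \text{in }H_0^1(\Omega).
\end{equation}

The data used on level $k$ may be any functions $y_{r,k},y_{d,k}$ with
\begin{equation}\label{data}
\|y_{r,k}-y_r\|+\|y_{d,k}-y_d\|\le Ch_k.
\end{equation}
For $u\in L^2(\Omega)$ set
\[
y_k(u):=S_k(u+y_{r,k}),\quad p_k(u):=S_k(y_{d,k}-y_k(u)),\quad \hat J_k(u):=\frac12\|y_k(u)-y_{d,k}\|^2+\frac\alpha2\|u\|^2,
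\]
so that $\nabla\hat J_k(u)=\alpha u-p_k(u)$. This includes both treatments of the data in \cite{CSCY}. For nodal interpolants, (\ref{data}) is the estimate used there. The $L^2$-projections of arbitrary data onto $U_k$ give the same $y_k$, $p_k$ and $\nabla\hat J_k$ as the choice $y_{r,k}=y_r$, $y_{d,k}=y_d$.

\begin{algorithm}[H]
\caption{The mADMM algorithm of \cite{CSCY} for (\ref{RP})}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} the initial point on the first grid, $(\hat z^0,\hat\lambda^0)\in U_1\times U_1$; $\sigma>0$; $\tau\in\big(0,\frac{1+\sqrt5}2\big)$; tolerances $\xi_k\ge0$ with $\sum_k\xi_k<\infty$. For $k=1,2,\dots$:
\STATE \textbf{Step 1} Find $u^k\in U_k$ such that $\delta^k:=\nabla\hat J_k(u^k)+\hat\lambda^{k-1}+\sigma(u^k-\hat z^{k-1})$ satisfies $\|\delta^k\|\le\xi_k$.
\STATE \textbf{Step 2} $z^k:=P_k(u^k+\hat\lambda^{k-1}/\sigma)$.
\STATE \textbf{Step 3} $\lambda^k:=\hat\lambda^{k-1}+\tau\sigma(u^k-z^k)$.
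\STATE \textbf{Step 4} $\hat z^k:=I_{k+1}z^k$, \ $\hat\lambda^k:=I_{k+1}\lambda^k$.
\end{algorithmic}
\end{algorithm}

Step 2 is the exact solution of the $z$-subproblem. In \cite{CSCY}, our $u^k,z^k,\lambda^k,\hat z^k,\hat\lambda^k$ are written $u^k_{h_k},z^k_{h_k},\lambda^k_{h_k},z^k_{h_{k+1}},\lambda^k_{h_{k+1}}$.

\subsection{Refinement of the grid}
The only relation between successive levels that we use is that, for some sequence with $\sum_k\eta_k^2<\infty$,
\begin{equation}\label{G}
\|S_{k+1}-S_k\|\le\eta_k,\qquad \|I_{k+1}v-v\|\le\eta_k(1+\|v\|)\quad\text{for }v=z^k,\lambda^k.
\end{equation}

\begin{remark}\label{rem:source}
The proof in \cite{CSCY} uses $\|S-S_k\|\le Ch_k^2$, and $\|I_{k+1}v-v\|\le Ch_{k+1}$ for $v=z^k,\lambda^k$. These give (\ref{G}) at once, with $\eta_k=C(h_k+h_{k+1})$, and a reader who grants them can go directly to section \ref{sec:3}. In general, however, they rest on regularity of the coefficients and of the iterates. We now derive (\ref{G}) from refinement alone.
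\end{remark}

\begin{definition}\label{def}
The grids are \emph{gradually refined} if there is $c>0$ such that, for each $k$, one of the following holds:
\begin{itemize}
\item[(a)] $U_k\subseteq U_{k+1}$;
\item[(b)] $\Omega_k\subseteq\Omega_{k+1}$, $h_k/c\le h_{k+1}\le h_k$, and each element of $\mathcal T_{k+1}$ lies in the $ch_k^2$-neighborhood $T^+$ of some $T\in\mathcal T_k$.
\end{itemize}
\end{definition}

Case (b) describes subdividing the elements and then moving the new boundary nodes onto a curved boundary.

\begin{proposition}\label{prop}
Gradually refined grids satisfy {\rm(\ref{G})}, with $\{\eta_k\}$ independent of the iterates.
\end{proposition}

\begin{proof}
Let $h=h_k$, $v\in U_k$ and $w=I_{k+1}v$. We first show that
\begin{equation}\label{transfer}
\|w-v\|\le Ch\|v\|,\qquad A(w,w)\le(1+Ch)A(v,v).
\end{equation}
In case (a), $w=v$. In case (b), fix $T\in\mathcal T_k$, let $g_T=\|\nabla v\|_{L^\infty(T^+)}$, and let $\ell$ be the affine function equal to $v$ on $T$. Then $|v-\ell|\le Ch^2g_T$ on $T^+$. On each new element contained in $T^+$, the function $w-\ell$ is the affine interpolant of $v-\ell$. Hence on the union $\omega_T$ of these elements, $|w-v|\le Ch^2g_T$ and $|\nabla(w-\ell)|\le Chg_T$. As $|T^+\setminus T|\le Ch^{n+1}$, we get
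\[
\int_{\omega_T}|w-v|^2\le Ch^{n+4}g_T^2,\qquad \int_{\omega_T}|\nabla(w-v)|\,|\nabla(w+v)|\le Ch^{n+1}g_T^2.
\]
The sets $\omega_T$ cover the supports of $v$ and $w$. Quasi-uniformity and the inverse inequality give $\sum_Th^ng_T^2\le C\|\nabla v\|^2\le Ch^{-2}\|v\|^2$. Summing over $T$ and using $A(w,w)-A(v,v)=A(w-v,w+v)$ proves (\ref{transfer}).

It remains to show that $\sum_k\|S_{k+1}-S_k\|^2<\infty$. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $S_k$, with orthonormal eigenfunctions $\psi_j\in U_k$, so that $A(\psi_j,\psi_j)=1/s_j$. Comparison with the Dirichlet Laplacian on a cube containing $\Omega$, by the min-max principle, gives $s_j\le Cj^{-2/n}$. Since $n\le3$, the Hilbert--Schmidt norms satisfy $\|S_k\|_{\rm HS}^2=\sum_js_j^2\le C$. Testing with $w=s_jI_{k+1}\psi_j$ and using (\ref{transfer}), we find
\[
\langle S_{k+1}\psi_j,\psi_j\rangle=\max_{w\in U_{k+1}}\{2\langle\psi_j,w\rangle-A(w,w)\}\ge(1-Ch_k)s_j.
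\]
Thus ${\rm tr}(S_{k+1}S_k)\ge\|S_k\|_{\rm HS}^2-Ch_k$, and
\[
\|S_{k+1}-S_k\|^2\le\|S_{k+1}-S_k\|_{\rm HS}^2\le\|S_{k+1}\|_{\rm HS}^2-\|S_k\|_{\rm HS}^2+Ch_k.
\]
The right side has bounded partial sums, so $\eta_k=\|S_{k+1}-S_k\|+Ch_k$ has the required properties.
\end{proof}

\section{Convergence analysis}
\label{sec:3}
In this section we show that an exact step is a contraction, find a point that it almost fixes, and deduce the theorem. We work with pairs $x=(z,\mu)\in L^2(\Omega)^2$, where $\mu=\lambda/\sigma$. Let
\[
B_k:=\sigma\big((\sigma+\alpha)I+S_k^2\big)^{-1}.
\]
The exact step on level $k$ is the map $\Phi_k(x):=(z^+,\mu^+)$ given by
\begin{equation}\label{step}
u=F_k(x):=B_k\big(z-\mu+p_k(0)/\sigma\big),\qquad z^+=P_k(u+\mu),\qquad \mu^+=\mu+\tau(u-z^+).
\end{equation}
The space $L^2(\Omega)$ has an orthonormal basis of eigenfunctions of $B_k$. Since $\alpha>0$ and $\|S_k\|\le C$, the eigenvalues lie in a compact subinterval of $(0,1)$ that does not depend on $k$. As $\tau<2$, the formula
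\begin{equation}\label{norm}
\|x\|_k^2:=\langle B_kz,z\rangle+\frac1\tau\|\mu\|^2-\frac12\langle B_k\mu,\mu\rangle
\end{equation}
defines norms that are uniformly equivalent to $\|x\|$. From $\|B_{k+1}-B_k\|\le C\|S_{k+1}-S_k\|$ we also get
\begin{equation}\label{normchange}
\|x\|_{k+1}\le\big(1+C\|S_{k+1}-S_k\|\big)\|x\|_k.
\end{equation}

\begin{lemma}\label{lem:contraction}
There is $q<1$, independent of $k$, such that $\|\Phi_k(x)-\Phi_k(x')\|_k\le q\|x-x'\|_k$ for all $x,x'\in L^2(\Omega)^2$.
\end{lemma}

\begin{proof}
Let $z,\mu,u,z^+,\mu^+$ now denote the differences of the quantities in (\ref{step}) for $x$ and $x'$, and put $r=u-z^+$. Then
\begin{equation}\label{diff}
z=\mu+B_k^{-1}u,\qquad z^+=u-r,\qquad\mu^+=\mu+\tau r,\qquad\langle\mu+r,z^+\rangle\ge0.
\end{equation}
The inequality is the firm nonexpansiveness $\|z^+\|^2\le\langle u+\mu,z^+\rangle$ of the projection $P_k$.

Take the coefficients of these functions along a basis eigenfunction of $B_k$ with eigenvalue $\beta$, and keep the same letters for them. The contribution to (\ref{norm}) is $N(z,\mu)=\beta z^2+(1/\tau-\beta/2)\mu^2$. Substituting the three equations in (\ref{diff}) and completing two squares gives
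\begin{equation}\label{sos}
\begin{aligned}
&N(z,\mu)-N(z^+,\mu^+)-2(\mu+r)z^+\\
&\qquad=\beta\mu^2+\tau\beta\mu r+\frac{1-\beta^2}{\beta}u^2-2(1-\beta)ur+\Big(2-\tau-\beta+\frac{\tau^2\beta}2\Big)r^2\\
&\qquad=\beta\Big(\mu+\frac\tau2r\Big)^2+\frac{1-\beta^2}{\beta}\Big(u-\frac{\beta}{1+\beta}r\Big)^2+\gamma r^2.
\end{aligned}
\end{equation}
Here, by the arithmetic-geometric mean inequality,
\[
\gamma=\frac2{1+\beta}+\frac{\tau^2(1+\beta)}4-\tau-\frac{\tau^2}4\ \ge\ \tau\Big(\sqrt2-1-\frac\tau4\Big)>0,
\]
because $\tau<1.62<4(\sqrt2-1)$. The three squares in (\ref{sos}) control $r$, $\mu$ and $u$, and hence $z=\mu+u/\beta$. So the last line of (\ref{sos}) is at least $\nu N(z,\mu)$, with $\nu\in(0,1)$ independent of $\beta$ and $k$. Now sum over the basis and use the inequality in (\ref{diff}). This gives the claim with $q=\sqrt{1-\nu}$.
\end{proof}

Following \cite{Hinze}, let $\bar u_k$ minimize $\hat J_k$ over the undiscretized set $U_{ad}$, and put
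\[
\bar\mu_k:=-\nabla\hat J_k(\bar u_k)/\sigma,\qquad\bar x_k:=(\bar u_k,\bar\mu_k).
\]
Then $F_k(\bar x_k)=\bar u_k$. Since $U_{ad}$ is bounded, $\|\bar x_k\|+\|p_k(\bar u_k)\|_{H_0^1(\Omega)}\le C$.

\begin{lemma}\label{lem:reference}
We have $\bar x_k\to(u^*,\lambda^*/\sigma)$ in $L^2(\Omega)^2$, and
\[
\|\bar x_{k+1}-\bar x_k\|\le C\big(\|S_{k+1}-S_k\|+h_k+h_{k+1}\big),\qquad \|\Phi_k(\bar x_k)-\bar x_k\|\le Ch_k^{1/2}.
\]
\end{lemma}

\begin{proof}
Let the index $\infty$ refer to the continuous problem. For any two indices $j,k$, adding the variational inequalities for $\bar u_j$ and $\bar u_k$ gives $\langle\nabla\hat J_j(\bar u_j)-\nabla\hat J_k(\bar u_k),\bar u_j-\bar u_k\rangle\le0$. Since $\nabla\hat J_j$ is $\alpha$-strongly monotone, $\alpha\|\bar u_j-\bar u_k\|\le\|p_j(\bar u_k)-p_k(\bar u_k)\|$. Since it is also uniformly Lipschitz,
\[
\|\bar x_j-\bar x_k\|\le C\|p_j(\bar u_k)-p_k(\bar u_k)\|.
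\]
With $k=\infty$, this gives the convergence by (\ref{cea}) and (\ref{data}). With $j=k+1$, it gives the first estimate.

For the second estimate we use a comparison in the manner of Falk \cite{Falk}. Drop the index from $\bar u_k$, $\bar\mu_k$ and $h_k$, and let $\bar p=p_k(\bar u)\in U_k$. Optimality means that $\bar u=\max\{a,\min\{b,\bar p/\alpha\}\}$, and $\sigma\bar\mu=\bar p-\alpha\bar u$. With $z=P_k(\bar u+\bar\mu)$ we have $\Phi_k(\bar x_k)-\bar x_k=(z-\bar u,\tau(\bar u-z))$. The function $v=I_k\bar u$ belongs to $U_{ad,k}$, so $\|z-\bar u-\bar\mu\|\le\|v-\bar u-\bar\mu\|$, that is,
\begin{equation}\label{falk}
\|z-\bar u\|^2\le\int_\Omega\big[(v-\bar u)^2+2\bar\mu(z-v)\big]dx.
\end{equation}

Let $D$ be the union of the elements that have no vertex on $\partial\Omega$. On $D$ we have $|v-\bar u|\le h|\nabla\bar p|/\alpha$, because $\bar p$ is affine on each element. Also $a\le z\le b$ there, so $\bar\mu(z-\bar u)\le0$ and $\bar\mu(z-v)\le|\bar\mu|\,|v-\bar u|$. Hence $D$ contributes at most $Ch$ to (\ref{falk}).

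The set $\Omega\setminus D$ has measure at most $Ch$. On it $|\bar p|\le h|\nabla\bar p|$, because $\bar p$ vanishes at boundary nodes and outside $\Omega_k$. As $z$, $v$ and $\bar u$ are bounded by $\max\{|a|,|b|\}$, the integrand there is at most $C(1+h|\nabla\bar p|)$. So this set also contributes at most $Ch$.
\end{proof}

We can now prove \cite[Theorem 3.8]{CSCY}. The residual in that theorem is
\[
R_k:=\|\nabla\hat J_k(u^k)+\hat\lambda^{k-1}\|^2+{\rm dist}^2\big(0,-\hat\lambda^{k-1}+\partial\delta_{U_{ad,k}}(z^k)\big)+\|u^k-z^k\|^2.
\]

\begin{theorem}\label{thm}
Let Algorithm \ref{alg} be run on gradually refined grids or, more generally, on any grids for which {\rm(\ref{G})} holds. Put $y^k=y_k(u^k)$ and $p^k=p_k(u^k)$. Then
\begin{align*}
&\lim_{k\to\infty}\big\{\|u^k-u^*\|+\|z^k-z^*\|+\|\lambda^k-\lambda^*\|\big\}=0,\\
&\lim_{k\to\infty}\big\{\|y^k-y^*\|_{H_0^1(\Omega)}+\|p^k-p^*\|_{H_0^1(\Omega)}\big\}=0.
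\end{align*}
Moreover, $\sum_kR_k\le\tilde C:=C\big(1+\|\hat z^0-z^*\|^2+\|\hat\lambda^0-\lambda^*\|^2\big)$, and
\[
\min_{1\le i\le k}R_i\le\frac{\tilde C}k\quad(k\ge1),\qquad\lim_{k\to\infty}\Big(k\min_{1\le i\le k}R_i\Big)=0.
\]
\end{theorem}

\begin{proof}
Let $x^k=(z^k,\lambda^k/\sigma)$ and $\hat x^k=(\hat z^k,\hat\lambda^k/\sigma)$, and define
\[
e_k:=\|\hat x^{k-1}-\bar x_k\|_k,\qquad\epsilon_k:=\xi_k+\eta_k+h_k^{1/2}+h_{k+1}^{1/2}.
\]
By hypothesis $\sum_k\epsilon_k^2<\infty$. Step 1 says that $u^k=F_k(\hat x^{k-1})+B_k\delta^k/\sigma$. As $P_k$ is nonexpansive, it follows that $\|x^k-\Phi_k(\hat x^{k-1})\|\le C\xi_k$. Lemmas \ref{lem:contraction} and \ref{lem:reference} and the relation $F_k(\bar x_k)=\bar u_k$ now give
\begin{equation}\label{onestep}
\|u^k-\bar u_k\|\le C(e_k+\epsilon_k),\qquad\|x^k-\bar x_k\|_k\le qe_k+C\epsilon_k.
\end{equation}
By (\ref{G}) and the boundedness of $\bar x_k$, we have $\|\hat x^k-x^k\|\le C\eta_k(1+\|x^k-\bar x_k\|_k)$. Together with (\ref{normchange}), (\ref{onestep}) and Lemma \ref{lem:reference}, this yields
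\begin{equation}\label{recursion}
e_{k+1}\le\|x^k-\bar x_k\|_{k+1}+C\|\hat x^k-x^k\|+C\|\bar x_k-\bar x_{k+1}\|\le(q+C\eta_k)e_k+C\epsilon_k.
\end{equation}
Fix $\rho\in(q,1)$, and choose $k_0$ with $q+C\eta_k\le\rho$ for $k\ge k_0$. For $k\le k_0$, (\ref{recursion}) gives $e_k\le C(1+e_1)$. For $k\ge k_0$, it gives $e_{k+1}^2\le\rho e_k^2+C\epsilon_k^2$ by convexity of the square. Summing these inequalities, we obtain
\begin{equation}\label{l2}
\sum_{k=1}^\infty e_k^2\le C(1+e_1^2).
\end{equation}

In particular $e_k\to0$. The first limit follows from (\ref{onestep}) and $\bar x_k\to(u^*,\lambda^*/\sigma)$. The second then follows from (\ref{cea}) and (\ref{data}).

Finally, Steps 1 and 2 give
\[
\nabla\hat J_k(u^k)+\hat\lambda^{k-1}=\delta^k-\sigma(u^k-\hat z^{k-1}),\qquad\sigma(u^k-z^k)\in-\hat\lambda^{k-1}+\partial\delta_{U_{ad,k}}(z^k).
\]
Each of $u^k$, $z^k$ and $\hat z^{k-1}$ lies within $C(e_k+\epsilon_k)$ of $\bar u_k$. Therefore $R_k\le C(e_k^2+\epsilon_k^2)$, and (\ref{l2}) gives $\sum_kR_k\le\tilde C$. The last two assertions follow, since $k\min_{i\le k}R_i$ is bounded both by $\sum_iR_i$ and by $2\sum_{i>k/2}R_i$.
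\end{proof}

\begin{remark}
The proof needs only $\sum_k\xi_k^2<\infty$ and $0<\tau<4(\sqrt2-1)$, and it shows that the whole sequence $R_k$ tends to zero. On nested triangulations of a polygonal domain one may also include the boundary nodes in the control space. The proof is then the same, with $D=\Omega$ in Lemma \ref{lem:reference}.
\end{remark}

\begin{remark}
The operator weights in (\ref{norm}) serve to handle $\tau>1$. With the usual energy $\|z\|^2+\|\mu\|^2/\tau$, the standard computation gives $\|u^k-z^k\|^2$ the coefficient $1-\tau$, which is then negative. In \cite[Proposition 3.6]{CSCY} this coefficient is stated as $3-\tau$, but the identities in its proof add up to $1-\tau$.
\end{remark}

\section{An example}
\label{sec:4}
This section shows that Assumption \ref{ass} alone, with no relation between successive grids, does not imply convergence.

\begin{example}
Let $\Omega=(0,1)^2$, $L=-\Delta$, $y_r=y_d=0$ and $-a=b=\alpha=\sigma=\tau=1$, so that the KKT point is zero. Let $\mathcal T_{2j-1}$ and $\mathcal T_{2j}$ be the uniform triangulations with node spacings $4^{-j}$ and $2^{-j}$, respectively.
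\end{example}

Assumption \ref{ass} holds. Let $\chi_j\in U_{2j-1}$ be the sum of the basis functions of $U_{2j-1}$ located at the interior nodes of $\mathcal T_{2j}$. Then $\|\chi_j\|\le C2^{-j}$, while $\|I_{2j}\chi_j\|\to1$. Solve Step 1 exactly for even $k$, and add $\pm\chi_j$ to the exact solution for $k=2j-1$. The errors $\|\delta^k\|$ are summable. Since $z^k+\lambda^k=u^k+\hat\lambda^{k-1}$, one of the two signs gives
\[
\|\hat z^{2j-1}+\hat\lambda^{2j-1}\|\ge\|I_{2j}\chi_j\|,
\]
and we choose that sign. If $(u^k,z^k,\lambda^k)$ tended to zero, Step 3 would give $\hat\lambda^k\to0$, and Step 1 would then give $\hat z^k\to0$. This contradicts the last inequality.

The mesh sizes in this example are not monotone. We do not decide whether (\ref{G}) can be dropped for grids that have decreasing mesh sizes but are not refinements of one another. For such grids the proof in \cite{CSCY} relies on the stronger estimates in Remark \ref{rem:source}.

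\section{Conclusion}
\label{sec:5}
An exact mADMM step contracts in the norm (\ref{norm}) and moves the variationally discretized solution by $O(h_k^{1/2})$. On gradually refined grids with summable mesh sizes, the distances from the iterates to these solutions are therefore square summable. This gives both the strong convergence and the $o(1/k)$ complexity stated in \cite{CSCY}, for bounded measurable coefficients, square integrable data, arbitrary bounds $a<b$ and the whole classical range of step lengths.

\begin{thebibliography}{99}

\bibitem{CL} X. Cao and K. J. R. Liu, \emph{Dynamic sharing through the ADMM}, arXiv:1702.03874.

\bibitem{CSCY} X. Chen, X. Song, Z. Chen and B. Yu, \emph{A multi-level ADMM algorithm for elliptic PDE-constrained optimization problems}, arXiv:1908.04652.

\bibitem{Ciarlet} P. G. Ciarlet, \emph{The Finite Element Method for Elliptic Problems}, SIAM, Philadelphia, 2002.

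\bibitem{Falk} R. S. Falk, \emph{Error estimates for the approximation of a class of variational inequalities}, Math. Comp., 28 (1974), pp. 963--971.

\bibitem{FG} M. Fortin and R. Glowinski, \emph{Augmented Lagrangian Methods}, North-Holland, Amsterdam, 1983.

\bibitem{GM76} D. Gabay and B. Mercier, \emph{A dual algorithm for the solution of nonlinear variational problems via finite element approximation}, Comput. Math. Appl., 2 (1976), pp. 17--40.

\bibitem{GB} P. Giselsson and S. Boyd, \emph{Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, arXiv:1410.8479.

\bibitem{GM75} R. Glowinski and A. Marroco, \emph{Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires}, RAIRO Anal. Num\'er., 9 (1975), pp. 41--76.

\bibitem{Hinze} M. Hinze, \emph{A variational discretization concept in control constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30 (2005), pp. 45--61.

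\bibitem{LM} P.-L. Lions and B. Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979), pp. 964--979.

\bibitem{Sim} A. Simonetto, \emph{Time-varying convex optimization via time-varying averaged operators}, arXiv:1704.07338.

\bibitem{SYWZ} X. Song, B. Yu, Y. Wang and X. Zhang, \emph{A FE-inexact heterogeneous ADMM for elliptic optimal control problems with $L^1$-control cost}, arXiv:1709.01067.

\bibitem{Tao} M. Tao, \emph{A positive answer to Glowinski's open question for convex quadratic composite problems}, arXiv:2612.44127.

\end{thebibliography}

\end{document}
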